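# Policy Optimization with Mismatched Entropy Regularization: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy enters policy optimization twice: as a bonus with temperature $\alpha$ in the actor's loss, and as a reward with temperature $\beta$ in the critic's backup. The soft policy gradient theorem requires $\beta=\alpha$, but many algorithms do not follow it. We determine, up to absolute constants, how much mismatch natural policy gradient tolerates. With $n$ actions and discount $\gamma\ge1/2$, the threshold is $|\beta/\alpha-1|\asymp\sqrt{1-\gamma}/\log n$. Below it, the method converges globally and linearly on every MDP, for every step size up to soft policy iteration. Above it, both the natural and the ordinary tabular policy gradient flows can simulate arbitrary dynamical systems, including chaotic ones. For $\gamma$ near one, they fail to converge from almost every initial policy on MDPs whose Bellman operator is a contraction.

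## 1 Introduction

Entropy regularization is a standard part of reinforcement learning, but there is no agreement on where the entropy belongs. A3C and PPO add a bonus to the actor's loss and leave the critic alone [2, 3]. Soft Actor-Critic also puts the entropy into the value backup [4]. Liu, Gu and Liu [1] derive the soft policy gradient theorem and observe that this backup is the only difference between the two designs. They call the soft design self-consistent and report that it trains more stably. Later experiments recommend removing the critic's entropy again [5, 6].

The available theory does not settle the matter. With equal temperatures, global convergence is known for ordinary and natural policy gradient [7, 8]. With unequal temperatures, Asad et al. [6] bound the suboptimality of a mixture of the iterates, up to an error proportional to the mismatch. That bound does not say whether the policy converges. For the A3C bonus, Neu et al. [9] expected that it need not.

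In this paper we ask how much self-consistency convergence requires. The answer is governed by

$$\chi=\frac{|\beta/\alpha-1|\,\log n}{\sqrt{1-\gamma}}.$$

- If $\chi\le10^{-3}$, natural policy gradient converges on every MDP, with a bound independent of the number of states (Theorem 1). In this range the mismatch can still change the values by an amount of order $\alpha/\sqrt{1-\gamma}$, which is large compared with the temperature.
- If $\chi\ge13$ and $\gamma\ge1/2$, natural and ordinary policy gradient can simulate any dynamical system on a ball, for all time and from an open set of policies (Theorem 2).
- If also $\gamma\ge0.98$, they fail to converge from almost every initial policy on an MDP where value iteration with the same two temperatures converges geometrically (Corollary 3).

In particular, $\beta=\alpha$ is the only critic temperature that gives convergence for all MDPs and all discounts. This is a converse to the soft policy gradient theorem.

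## 2 Background

### 2.1 MDP

An MDP has finitely many states, $n\ge2$ actions, transition kernel $P$, reward $r$, discount $\gamma\in(0,1)$ and a start distribution $\rho$ of full support. Policies are tabular, with $\pi(a|s)\propto e^{\theta_{s,a}}$. We write $P^\pi$ for the state transition matrix, $d^\top=\rho^\top(I-\gamma P^\pi)^{-1}$ for the discounted visitation, and $H$ for Shannon entropy.

### 2.2 Policy Gradient

Given a critic $q$ and an actor temperature $\alpha>0$, the actor follows

$$\sum_sd(s)\Big[\sum_aq(s,a)\nabla\pi(a|s)+\alpha\nabla H(\pi_s)\Big].$$

With $F_s=\operatorname{diag}(\pi_s)-\pi_s\pi_s^\top$, this gives the *ordinary flow*

$$\dot\theta_s=d(s)F_s(q_s-\alpha\theta_s).\tag{1}$$

*Natural policy gradient* [10, 8] removes the factor $d(s)F_s$:

$$\theta_{k+1}=(1-\eta)\theta_k+\eta\,q_k/\alpha,\qquad0<\eta\le1.\tag{2}$$

The case $\eta=1$ is soft policy iteration. The limit $\eta\to0$ is the *natural flow* $\dot\theta=q/\alpha-\theta$.

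### 2.3 Maximum Entropy Reinforcement Learning with Two Temperatures

The critic evaluates the current policy exactly, with its own temperature $\beta\in\mathbb R$:

$$v(s)=\langle\pi_s,q_s\rangle+\beta H(\pi_s),\qquad q=r+\gamma Pv.\tag{3}$$

For $\beta=\alpha$, equation (1) is the soft policy gradient of [1]. For $\beta=0$, it is the usual entropy bonus. Schulman et al. [11] compare these two choices empirically.

All the methods above have the same *equilibria*, namely the policies with $\pi_s=\operatorname{softmax}(q_s/\alpha)$. One exists by Brouwer's theorem. Equilibria correspond to fixed points of the Bellman operator

$$(Tv)(s)=\langle\pi_s,q_s\rangle+\beta H(\pi_s),\qquad q=r+\gamma Pv,\quad\pi_s=\operatorname{softmax}(q_s/\alpha).$$

For $\beta=0$ this is the Boltzmann operator, which can have several fixed points [12].

From now on we divide $r$ and $\beta$ by $\alpha$. This only rescales time in (1), and it leaves $\alpha=1$ and $\beta=1+\varepsilon$.

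## 3 The Tolerance Theorem

Put $E=4|\varepsilon|\log n$ and $\delta=E^2/(1-\gamma)=16\chi^2$. We first bring the iterates near an equilibrium by a maximum principle. A variance argument then finishes the proof.

### 3.1 Approximate Policy Improvement

For positive distributions $p,p'$ on the actions,

$$\operatorname{Var}_p(\log p)\le4\log^2n,\qquad|\varepsilon|\,|H(p)-H(p')|\le E\sqrt{\mathrm{KL}(p\|p')}.\tag{4}$$

Indeed, $(1+\log t)^2$ is concave for $t\ge1$ and $\mathbb E_p[1/p]=n$. So the variance is at most $(1+\log n)^2-1\le4\log^2n$. Next, move at unit speed along the great circle from $\sqrt p$ to $\sqrt{p'}$. By Cauchy–Schwarz, $|\dot H|$ is at most twice the standard deviation just bounded. The length $t$ of the arc satisfies $t^2\le-2\log\cos t\le\mathrm{KL}(p\|p')$, the last step by Jensen's inequality. This proves (4).

Fix any equilibrium $(\pi^*,v^*,q^*)$ and set $\theta^*=q^*$. At an iterate of (2), define

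$$U=v-v^*,\qquad X=q-q^*=\gamma PU,\qquad\vartheta=\theta-\theta^*,\qquad u=X-\vartheta.$$

A superscript $+$ denotes the next iterate, so $\vartheta^+=\vartheta+\eta u$. We suppress the state. Let $h=\varepsilon(H(\pi)-H(\pi^*))$ and $L=\log\langle\pi^*,e^\vartheta\rangle$, so that $\pi=\pi^*e^{\vartheta-L}$. Equation (3) gives

$$U=\langle\pi,X\rangle-\mathrm{KL}(\pi\|\pi^*)+h=L+\langle\pi,u\rangle+h.\tag{5}$$

By (4), $U\le\gamma P^\pi U+E^2/4$. Hence

$$U\le\delta/4.\tag{6}$$

Write $\ell=\log(\pi^+/\pi)=\eta(u-c)$, where $c=\eta^{-1}\log\langle\pi,e^{\eta u}\rangle\ge\min u$. Then $L^+=L+\eta c$. Define

$$\mathcal I=\tfrac1\eta\mathrm{KL}(\pi\|\pi^+)+\tfrac{1-\eta}\eta\mathrm{KL}(\pi^+\|\pi)=(1-\eta)\langle\pi^+,u-c\rangle-\langle\pi,u-c\rangle.$$

Subtract (5) at consecutive iterates and use $u^+=(1-\eta)u+X^+-X$. This gives

$$U^+-U=\gamma P^{\pi^+}(U^+-U)+\mathcal I+h^+-h.$$

For $\varepsilon=0$ this is the improvement identity of Cen et al. [8]. By (4),

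$$|h^+-h|\le E\sqrt{\eta\mathcal I}\le\tfrac12\mathcal I+\tfrac12\eta E^2.$$

With $G=(I-\gamma P^{\pi^+})^{-1}$, we obtain

$$U^+-U\ge\tfrac12G\mathcal I-\tfrac12\eta\delta.\tag{7}$$

### 3.2 Progress at the Worst States

Inequality (7) allows values to fall. We now show that they rise wherever $U$ is nearly lowest. Suppose that, for some $m\ge0$, all coordinates satisfy

$$U\ge-m,\qquad\vartheta\ge-m,\qquad u\ge-1.\tag{8}$$

Then $\vartheta^+\ge-m$ too. Let $\mathbb E_+$ denote the average under $\pi^+$, and put

$$\Lambda=L+c,\qquad\varrho=\frac{\pi^*}{\pi^+},\qquad D=\mathbb E_+(\varrho-1)^2,\qquad w=\frac{1-\eta}\eta\,\ell,\qquad M=e^{\Lambda+m+1}.$$

We have $X=\Lambda-\log\varrho+w$. Since $c\ge-1$, we also have $\varrho=e^{L^+-\vartheta^+}\le M$. In particular $M\ge1$.

For $t<1$ and real $\ell$,

$$t\ell\le e^{-\ell}-1+\ell+t^2,$$

because the maximum of $t\ell-(e^{-\ell}-1+\ell)$ over $\ell$ is $t+(1-t)\log(1-t)\le t^2$. Take $t=\eta(\varrho^2-1)/(16M^2)$, multiply by $32M^2(1-\eta)/\eta^2$, and average. Since $\mathbb E_+[e^{-\ell}-1+\ell]=\mathrm{KL}(\pi^+\|\pi)$ and $\varrho+1\le2M$,

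$$2\,\mathbb E_+[(\varrho^2-1)w]\le32M^2\mathcal I/\eta+D/2.$$

Moreover, $\mathbb E_+w\le\mathcal I$, $\mathbb E_+\varrho^2=1+D$ and $e^{-2X}\ge e^{-2\Lambda}\varrho^2(1-2w)$. Therefore

$$e^{-2\Lambda}(1+D/2)\le\mathbb E_+e^{-2X}+34e^{2m+2}\,\mathcal I/\eta.\tag{9}$$

The extra term $D/2$ absorbs the mismatch. By (5), $U\ge\Lambda-\mathcal I+h$. By (4) and $\mathrm{KL}(\pi^*\|\pi^+)\le\log(1+D)$, we have $|h^+|\le E^2+\frac14\log(1+D)$. With the bound on $h^+-h$, these give

$$-2U\le-2\Lambda+3\mathcal I+3E^2+\tfrac12\log(1+D).$$

Consequently,

$$e^{-2\Lambda}(1+D/2)\ge e^{-2U-3\mathcal I-3E^2}\ge e^{-2U}-3e^{2m}(\mathcal I+E^2).$$

Convexity gives $e^{-2X}-1\le\gamma P(e^{-2U}-1)$. Insert both bounds into (9), use $34e^2+3<256$, and apply $G$:

$$e^{-2U}-1\le e^{2m}\big(256\,G\mathcal I/\eta+3\delta\big).$$

Together with (7), this shows that under (8),

$$U^+-U\ge\eta\Big[\frac{e^{-2m}(e^{-2U}-1)}{512}-\delta\Big].\tag{10}$$

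Now assume $\chi\le10^{-3}$ and set $b=1/32$, so that $\delta\le b/1024$. In the original units, let

$$B=1+\|\theta_0\|_\infty+\frac{2(\|r\|_\infty/\alpha+2\log n)}{1-\gamma}.$$

This number bounds $|U|$, $|\vartheta|$ and $|u|$ at all iterates. By (7), $u^+\ge(1-\eta)u-\eta\delta/2$. Hence $u_k\ge-1$ for all $k\ge k_0=\lceil\eta^{-1}\log2B\rceil$.

Set $m_{k_0}=B+b$ and $m_{k+1}=\max\{3b,\;m_k-\eta b/1024\}$. We claim that

$$\vartheta_k\ge-m_k,\qquad U_k\ge b-m_k\qquad(k\ge k_0).$$

This holds at $k_0$. If it holds at $k$, then $\vartheta_{k+1}\ge-m_k+\eta b\ge-m_{k+1}$. For $U$ there are two cases.

- If $U_k(s)\le2b-m_k$, the numerator in (10) is at least $e^{-4b}-e^{-6b}\ge b$. So $U(s)$ rises by at least $\eta b/1024$.
- Otherwise, (7) gives $U_{k+1}(s)\ge2b-m_k-\eta\delta/2$.

In both cases $U_{k+1}(s)\ge b-m_{k+1}$, which proves the claim.

Upper bounds follow from (6), which also gives $\vartheta_k\le(1-\eta)^kB+\delta/4$. So there is $k_1=O(B/\eta)$, with an absolute constant, such that

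$$\|U_k\|_\infty,\ \|\vartheta_k\|_\infty\le3/32\qquad(k\ge k_1).$$

### 3.3 The Variance Argument

Let $m=3/32$ and $k\ge k_1$. Write $\sigma_X$, $\sigma_\vartheta$ and $\varsigma$ for the standard deviations under $\pi^*$ of $X$, $\vartheta$ and $\pi/\pi^*$. Since $|\vartheta-L|\le2m$, we have $\varsigma\le e^{2m}\sigma_\vartheta$. Since $\mathrm{KL}(\pi\|\pi^*)\le\varsigma^2$, equation (5) gives

$$|U-\langle\pi^*,X\rangle|\le\varsigma\sigma_X+\varsigma^2+E\varsigma.$$

We square and keep the variance lost in averaging over actions, as in total variance arguments for sample complexity [13]:

$$\begin{aligned}U^2&\le\langle\pi^*,X\rangle^2+2|U|(\varsigma\sigma_X+\varsigma^2+E\varsigma)\\&\le\gamma P^{\pi^*}U^2-\sigma_X^2+m\sigma_X^2+(3m+2\delta)\varsigma^2+\tfrac{1-\gamma}2U^2.\end{aligned}$$

Our constants satisfy $(3m+2\delta)e^{4m}\le(1-m)/2$. Convexity gives $\sigma_{\vartheta^+}^2\le(1-\eta)\sigma_\vartheta^2+\eta\sigma_X^2$. Hence

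$$\tfrac{1+\gamma}2\,\eta U^2\le\gamma P^{\pi^*}(\eta U^2)+(1-m)\big[(1-\tfrac\eta2)\sigma_\vartheta^2-\sigma_{\vartheta^+}^2\big].$$

Index the iterates by $j=k-k_1$ and let $\lambda=(1-\eta/2)^{-1}\ge e^{\eta/2}$. After multiplication by $\lambda^{j+1}$, the bracket telescopes. So every partial sum $S=\sum_j\eta\lambda^{j+1}U_j^2$ satisfies $\frac{1+\gamma}2S\le\gamma\|S\|_\infty+m^2$. Thus $\|S\|_\infty\le2m^2/(1-\gamma)$.

Finally, $\lambda^{j+1}\vartheta_{j+1}^2\le\lambda^j\vartheta_j^2+\eta\lambda^{j+1}PU_j^2$. Summing gives $\lambda^j\vartheta_j^2\le1/(1-\gamma)$. All trajectories converge to the equilibrium we chose, so it is the only one. Since $1/(1-\gamma)\le B$, we have proved the following.

**Theorem 1 (Tolerance).** *If $\chi\le10^{-3}$, every MDP has a unique equilibrium. There is an absolute constant $C$ such that, for every $\theta_0$, every $\eta\in(0,1]$ and every $k$, natural policy gradient satisfies*

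$$\|\theta_k-\theta^*\|_\infty\le\exp(CB-\eta k/4).$$

*The natural flow obeys the same bound with $t$ in place of $\eta k$.*

The statement for the flow follows by letting $\eta\to0$. The limit policy is soft optimal for the reward $r+(\beta-\alpha)H(\pi^*_s)$. Its soft value is therefore within $|\beta-\alpha|\log n/(1-\gamma)$ of the optimum.

The equilibrium is also locally exponentially stable for the ordinary flow. To see this, work modulo constants in each state, and suppose the linearization has an eigenvector $\vartheta$ with eigenvalue $\lambda$, where $\operatorname{Re}\lambda\ge0$. Then $(\lambda+dF)\vartheta=dFX$, and diagonalizing $F$ gives $\sigma_\vartheta\le\sigma_X$. The linearization of (5) is $U=\langle\pi^*,X\rangle-\varepsilon\operatorname{Cov}_{\pi^*}(\log\pi^*,\vartheta)$. By (4) and Cauchy–Schwarz,

$$|U|^2\le(1+4\varepsilon^2\log^2n)\,\gamma^2\|U\|_\infty^2.$$

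For $\chi\le1/2$ the factor is at most $(2-\gamma)\gamma^2<1$. So $U=0$ and $\vartheta=0$, a contradiction.

## 4 The Universality Theorem

We now fix $n$, $\gamma$, $\varepsilon$ and either of the two flows. Logits are taken modulo constants in each state, and the local symbols of Section 3 are free for reuse.

The plan is to show that networks of oscillators simulate every dynamical system, and that a ring of MDP states acts as one oscillator. Universality results go back to Smale for competing species [14] and Poláčik for parabolic equations [15]. Andrade et al. [16] prove one for learning in games, on finite time intervals. The reduction to amplitude equations is classical [17]. The difficulty here is that all couplings must come from transition probabilities, while the mismatch may be tiny.

### 4.1 Simulation

A *target* is a $C^1$ vector field $f$ on the closed unit ball of $\mathbb R^m$ that points strictly inward on the boundary. A smooth vector field $X$ **$\delta$-simulates** $f$ if there are a compact set $\Omega$, a smooth readout $y$ and constants $\tau,\nu>0$ with two properties.

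- **(S1)** The readout maps $\Omega$ into the ball. It has a continuous right inverse from the open ball into the interior of $\Omega$.
- **(S2)** Every piecewise smooth curve $z(t)$ that starts in $\Omega$ and has $|\dot z-X(z)|\le\nu$ stays in $\Omega$ and satisfies $|\tau\frac d{dt}y(z)-f(y(z))|\le\delta$.

Thus (S2) covers the flow of $X$ and its Euler iterates with small steps. Simulation is preserved by smooth changes of coordinates near $\Omega$ and by rescaling time.

We will repeatedly add fast variables. Suppose that $X$ $\delta$-simulates $f$, and consider

$$\dot z=X(z)+a(z,w)+o(1),\qquad\dot w=\lambda_\mu\big(b(w)+o(1)\big).\tag{11}$$

Here $a$ and $b$ are smooth, $a(z,0)=0$, $b(0)=0$ and $\lambda_\mu>0$. All eigenvalues of $Db(0)$ have negative real part. The $o(1)$ terms vanish locally uniformly as $\mu\to0$.

Choose a quadratic Lyapunov function for $Db(0)$ and a small sublevel set $W$. We can arrange that $|a|<\nu/3$ near $\Omega\times W$ and that the function strictly decreases along $b$ near $\partial W$. Now take $\mu$ small, and then the new error tolerance small. Near $\Omega\times W$, the $z$ component of a perturbed curve has error below $\nu$, so it stays in $\Omega$. The $w$ component cannot cross $\partial W$ outward. Hence *(11) $\delta$-simulates $f$ for small $\mu$*, on $\Omega\times W$ and with the same readout.

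Suppose also that $z$ is complex, that $X$ commutes with the rotations $z\mapsto e^{it}z$, and that $\Omega$ and $y$ are invariant under them. Then we may add any term $i\omega_\mu z$ with $\omega_\mu$ real to the first equation of (11). The same proof applies to $e^{-i\omega_\mu t}z(t)$.

### 4.2 Oscillator Networks

Fix a complex number $\ell\ne0$. An *oscillator network* is a system

$$\dot\zeta_i=\sum_jA_{ij}\zeta_j+\ell|\zeta_i|^2\zeta_i\tag{12}$$

with an arbitrary complex matrix $A$. Given $f$ and $\delta$, we reach such a network in three steps.

**1. A quadratic system.** A sufficiently close polynomial approximation of $f$ $\delta$-simulates it, with the identity as readout. If its degree exceeds two, add variables with $\mu\dot m_{ij}=z_iz_j-m_{ij}$. In each monomial of top degree, replace one factor $z_iz_j$ by $m_{ij}$. With $w_{ij}=m_{ij}-z_iz_j$, the result has the form (11) and has lower degree. Repeating this gives a simulating field $Q(z)=Q_0+Q_1z+Q_2(z,z)$ with a linear readout.

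**2. A cubic system with rotational symmetry.** With a new small $\mu$, consider complex variables satisfying

$$\dot\zeta_0=\mu^{-1}(1-|\zeta_0|^2)\zeta_0,\qquad\dot\zeta=Q_0\zeta_0+Q_1\zeta+Q_2(\zeta,\zeta)\bar\zeta_0+\mu^{-1}(\zeta_0^2\bar\zeta-\zeta).$$

The phase of $\zeta_0$ is constant. For $Z=\zeta\bar\zeta_0$ and $\varrho=|\zeta_0|^2$,

$$\dot Z=Q_0\varrho+Q_1Z+Q_2(Z,Z)+\mu^{-1}\varrho(\bar Z-Z),\qquad\dot\varrho=-2\mu^{-1}\varrho(\varrho-1).$$

This is (11), with slow variables $(\operatorname{Re}Z,\arg\zeta_0)$ and fast variables $w=(\operatorname{Im}Z,\varrho-1)$. We let the phase range over the whole circle. The set $\Omega$ and the readout are then rotation invariant, and the readout is quadratic. The linearization at the origin has the eigenvalue $\mu^{-1}>0$.

**3. A network.** Call the variables of the last system $z$. Each of its cubic monomials $z_iz_j\bar z_k$ is a linear combination of functions $|Lz|^2Lz$, with $L$ a complex linear form. This holds because the coefficients $L_iL_j\bar L_k$, $i\le j$, are linearly independent functions of $L$. So the system can be written as

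$$\dot z=A_0z+\sum_jb_j|L^jz|^2L^jz.$$

Add variables $m_j$ and take a new small $\mu$. Put $Y=A_0z+\ell^{-1}\sum_jb_jm_j$ and $\xi_j=L^jz+\mu m_j$, and prescribe

$$\dot z_i=Y_i+\mu^2\ell|z_i|^2z_i,\qquad\dot\xi_j=L^jY-m_j+\ell|\xi_j|^2\xi_j.$$

In the variables $(\mu z,\xi)$ this is a network (12). With $w_j=m_j-\ell|L^jz|^2L^jz$, it has the form (11), where $\dot w=\mu^{-1}(-w+O(\mu))$. We take $W$ to be a ball. The linearization in $(z,m)$ is block triangular and retains the eigenvalues of $A_0$.

Thus *some network (12) $\delta$-simulates $f$, with a rotation invariant $\Omega$ and a rotation invariant quadratic readout, and its matrix $A$ has a positive eigenvalue.*

### 4.3 Ring MDPs

For $0<p<1$, define

$$r(p)=\log\frac{(n-1)p}{1-p},\qquad c(p)=-\varepsilon\,p(1-p)\,r(p),\qquad\kappa=\max_p|c(p)|.$$

Fix a maximizer $p$, and write $c=c(p)$ and $\sigma=p(1-p)$. Let $J=[l,h]$ be an interval containing $[0,1]$. Our only assumption is

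$$\kappa>(h-l)\,\frac{\sqrt{1-\gamma^2}}\gamma.\tag{13}$$

Call a real square matrix $K$ *admissible* if $K\mathbf1=0$ and there is a matrix $R$, with all row and column sums equal to $\gamma$, such that

$$\gamma P_t:=R+(t-p)K(I-R)$$

has positive entries for all $t\in J$. These $P_t$ are stochastic.

An admissible $K$ defines an MDP with uniform start distribution. Action 1 pays $r(p)$ and moves by $P_1$. All other actions pay $0$ and move by $P_0$. Consider the policy that always plays action 1 with probability $p$ and treats the other actions equally. Its values and its visitation are constant across states, so it is an equilibrium $\theta^*$.

The logits that agree on actions $2,\dots,n$ form an invariant subspace. On it, let $x_s=\theta_{s,1}-\theta_{s,2}-r(p)$. Write $p+\psi(x_s)$ for the probability of action 1. Write $g(x_s)$ for the change, from equilibrium, in expected reward plus $\beta$ times the entropy. Differentiation gives

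$$\psi'(0)=\sigma,\qquad g'(x)=-\psi'(x)\big[x+\varepsilon(r(p)+x)\big],\qquad g'(0)=c.\tag{14}$$

Put $u=\gamma(P_1-P_0)v$, and normalize $d$ to equal $\mathbf1$ at equilibrium. With products taken coordinatewise, (3) reads $(I-R)(v-v^*)=g(x)+\psi(x)u$. Treating the visitation equation in the same way, and rescaling time by a constant, we get

$$u=K\big(g(x)+\psi(x)u\big),\qquad d=\mathbf1+K^\top\big(\psi(x)d\big),\qquad\dot x=w\,(u-x).\tag{15}$$

Here $w=1$ for the natural flow and $w=d\,\psi'(x)/\sigma$ for the ordinary flow. In both cases the linearization is $cK-I$.

The remaining directions change the logits of actions $2,\dots,n$ with zero sum. They do not affect the critic to first order, so the linearization acts on them as a negative multiple of the identity.

Admissibility survives three operations:

- small perturbations that preserve $K\mathbf1=0$;
- multiplication by a number in $[0,1]$;
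- taking a direct sum $K^{\oplus M}$.

For the first two, keep $R$. For the third, let $N$ be the size of $K$ and $\Pi_N=\mathbf{11}^\top/N$. Use $R^{\oplus M}+a(\Pi_{MN}-\Pi_N^{\oplus M})$ with $a>0$ small. The added matrix has zero row and column sums, is positive off the diagonal blocks, and is annihilated by $K^{\oplus M}$.

We now find an unstable admissible matrix. For $z=1/(1+i)$ and $t^*=p+zc$, assumption (13) gives

$$\gamma\big(|t^*-l|+|h-t^*|\big)\ge\gamma\,|h-l+2i\operatorname{Im}t^*|=\gamma\sqrt{(h-l)^2+c^2}>h-l.$$

This is where the square root enters. Move $z$ slightly so that $\operatorname{Re}(1/z)>1$ while the left side still exceeds $h-l$. There are then $\phi_l,\phi_h$ in the open unit disc with

$$\gamma\big[(h-t^*)\phi_l+(t^*-l)\phi_h\big]=h-l.\tag{16}$$

For a large prime $N\ge5$, both numbers lie in the interior of the convex hull of the $N$th roots of unity. Let $\mathbf e_k=(e^{2\pi ijk/N})_{j\in\mathbb Z_N}$. There are then positive circulant stochastic matrices $P_l$ and $P_h$ with eigenvalues $\phi_l$ and $\phi_h$ on $\mathbf e_1$.

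Interpolate $P_t$ affinely, and set $R=\gamma P_p$ and $K=\gamma(P_1-P_0)(I-R)^{-1}$. This $K$ is admissible and circulant. Write $K\mathbf e_k=K_k\mathbf e_k$. Equation (16) says that $cK_1=1/z$, whose real part exceeds one.

Scale $K$ down until $\max_k\operatorname{Re}(cK_k)=1$. Since $K_0=0$ and $N$ is prime, we can relabel the states so that $k=1$ attains the maximum. The numbers $K_1,\dots,K_{(N-1)/2}$ can be perturbed independently. So we may arrange that

$$cK_1=1+i\omega,\quad\omega\ne0,\qquad\operatorname{Re}(cK_k)<1\quad(k\ne\pm1).\tag{17}$$

The number $K_2$ is still free to vary in an open set.

### 4.4 A Ring Is an Oscillator

Expand $\psi(x)=\sigma x+\psi_2x^2+\cdots$ and $g(x)=cx+g_2x^2+\cdots$, with real coefficients. For a complex amplitude $z$, substitute into (15)

$$x=\Xi(z):=2\operatorname{Re}\big(z\mathbf e_1+x_2z^2\mathbf e_2\big)+x_0|z|^2\mathbf e_0.$$

Because $K$ is circulant, a monomial $z^a\bar z^b$ appears only with $\mathbf e_{a-b}$. For $u$, $d$ and $w$, let the subscripts $0,1,2$ denote the coefficients of $|z|^2$, $z$ and $z^2$. Then $u_0=d_0=0$ and

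$$u_1=1+i\omega,\qquad d_1=\sigma(1-i\omega)/c,$$

$$u_2=K_2(cx_2+g_2+\sigma u_1),\qquad d_2=\bar K_2(\sigma x_2+\psi_2+\sigma d_1).$$

We choose $x_0$ and $x_2$ so that the field at $\Xi(z)$ agrees to second order with $\frac d{dt}\Xi(e^{i\omega t}z)|_{t=0}$. This requires

$$x_0=2\operatorname{Re}(i\omega\bar w_1),\qquad x_2=\frac{K_2(g_2+\sigma u_1)+i\omega w_1}{1+2i\omega-cK_2}.\tag{18}$$

The denominator is nonzero by (17). Since $N\ge5$, the $\mathbf e_1$ component of the field is $i\omega z+\ell|z|^2z+O(|z|^4)$. Up to terms independent of $K_2$,

$$\ell=K_1\big[2g_2x_2+\sigma(u_2+x_2\bar u_1)\big]+\bar w_1(u_2-x_2)-i\omega w_2.$$

We claim that $K_2$ can be chosen so that $\ell\ne0$.

*Natural flow.* Here $w_1=w_2=0$ and $u_2=(1+2i\omega)x_2$. So $\ell$ is a constant plus $K_1[2g_2+\sigma(2+i\omega)]x_2$. Both the bracket and $g_2+\sigma u_1$ have imaginary part $\sigma\omega\ne0$. By (18), $\ell$ is a nonconstant rational function of $K_2$.

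*Ordinary flow.* Here $w_2$ equals $d_2$ plus an affine function of $x_2$. Thus

$$\partial\ell/\partial\bar K_2=-i\omega(\sigma x_2+\psi_2+\sigma d_1).$$

If $\ell$ vanished on an open set, the rational function $x_2$ would be constant, with imaginary part $-\operatorname{Im}d_1=\sigma\omega/c$. But its limit as $K_2\to\infty$ has imaginary part $-\sigma\omega/c$. This is a contradiction.

### 4.5 Coupling the Rings

Fix a ring with $\ell\ne0$. For this $\ell$, take the network of Section 4.2, with $M$ nodes and matrix $A$. Let $C_{ij}$ be the real circulant matrix with eigenvalue $A_{ij}/c$ on $\mathbf e_1$, the conjugate eigenvalue on $\mathbf e_{-1}$, and all other eigenvalues zero. For small $\mu$, the matrix

$$K^{\oplus M}+\mu^2(C_{ij})_{i,j}$$

is admissible, with $R$ independent of $\mu$. It defines our MDP.

The linearization at $\theta^*$ acts as $i\omega+\mu^2A$ on the $\mathbf e_1$ coefficients of the rings. On the complement of the modes $\pm1$, it is a fixed matrix $S$ whose eigenvalues have negative real part. This complement includes the directions that separate actions $2,\dots,n$.

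Introduce coordinates by

$$\theta-\theta^*=\Xi(\mu\zeta)+\mu^2\xi,$$

where $\Xi$ acts ring by ring and $\xi$ lies in that complement. This is a diffeomorphism, and $\zeta$ is a linear function of $\theta-\theta^*$.

The field is smooth jointly in $\theta$ and $\mu^2$, and it vanishes at $\theta^*$. Without the coupling, (15) splits into $M$ identical rings. Taylor expansion and (18) therefore give, locally uniformly,

$$\dot\zeta_i=i\omega\zeta_i+\mu^2\big[(A\zeta)_i+\ell|\zeta_i|^2\zeta_i+a_i(\zeta,\xi)+O(\mu)\big],\qquad\dot\xi=S\xi+O(\mu),$$

where $a$ is real bilinear. In the time $\mu^2t$, this is (11) with a rotation term. So the policy flow $\delta$-simulates $f$ for small $\mu$. Since $A$ has a positive eigenvalue, $\theta^*$ is linearly unstable.

Next we examine the Bellman operator. With $x=\gamma(P_1-P_0)v$,

$$Tv=\text{const}+\gamma P_0v+(p+\psi(x))x+g(x).$$

By (14), row $s$ of its Jacobian is row $s$ of $\gamma P_t$, where $t=p'+c(p')$ and $p'=p+\psi(x_s)$. If $J=[-\kappa,1+\kappa]$, every such row is positive and sums to $\gamma$. Then $T$ is a monotone $\gamma$-contraction in the supremum norm.

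It remains to check (13). Put $s_\gamma=\sqrt{1-\gamma^2}/\gamma$. Evaluating $c$ at $2/3$ gives $\kappa\ge\frac29\chi\sqrt{1-\gamma}$.

- If $\gamma\ge1/2$ and $\chi\ge13$, then $\kappa>\sqrt{6(1-\gamma)}\ge s_\gamma$. So $J=[0,1]$ works.
- If $\gamma\ge0.98$ and $\chi\ge13$, then $\kappa>2s_\gamma$ and $s_\gamma<1/4$. So $J=[-\kappa,1+\kappa]$ works.
- If $\beta=0$ and $\gamma\ge0.99$, evaluating $c$ at $4/5$ gives $\kappa>1/5$. Then $\kappa/(1+2\kappa)>1/7>s_\gamma$, and $J=[-\kappa,1+\kappa]$ works again.

We have proved the following.

**Theorem 2 (Universality).** *Fix $n\ge2$, $\alpha>0$, $\beta$, $\gamma$, and either the ordinary or the natural flow.*

*(a) Suppose that $\gamma\ge1/2$ and $\chi\ge13$. For every target $f$ and every $\delta>0$, there is an MDP with $n$ actions and discount $\gamma$ on which the flow $\delta$-simulates $f$, with a readout quadratic in the logits. Its transition probabilities are positive, its start distribution is uniform, and its rewards do not depend on the state.*

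*(b) Suppose that $\gamma\ge0.98$ and $\chi\ge13$, or that $\gamma\ge0.99$ and $\beta=0$. Then the conclusion of (a) holds with an MDP on which $T$ is a monotone $\gamma$-contraction. Its equilibrium is unique and linearly unstable for the flow.*

In particular, the flow can be chaotic. Take a target whose return map on a transversal square $[-1,1]^2$ is Smale's horseshoe. The image has second coordinate in $(-1,1)$. Its first coordinate is below $-1$ on the edges $y_1=\pm1$ and above $1$ on the segment $y_1=0$.

For small $\delta$, these strict inequalities also hold for the continuous return map of the policy flow, on the part of $\Omega$ above the square. Any path there from $y_1=-1$ to $y_1=1$ contains, on each side of $y_1=0$, a subpath whose image is again such a path. Property (S1) supplies a first path. By nested intersections, every infinite sequence of signs of $y_1$ occurs along some training trajectory.

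## 5 Consequences for the Algorithms

### 5.1 Exact and Sampled Updates

Take an MDP from Theorem 2(b), built for the method in question. Normalize the logits to sum to zero in each state.

The logits stay bounded. For the natural method this holds because $q$ is bounded. For the ordinary method, the drift of $\theta_{s,a}$ is

$$d(s)\,\pi(a|s)\big[q(s,a)-\langle\pi_s,q_s\rangle-\log\pi(a|s)-H(\pi_s)\big].$$

Since $\log\pi(a|s)\le\theta_{s,a}$, the drift is positive when $\theta_{s,a}$ is below a fixed level. So each logit is bounded below, and the zero sum bounds it above. A convergent policy must therefore converge to the unique equilibrium.

We use the center-stable manifold theorem [18]. If the derivative of a $C^1$ map at a fixed point has an eigenvalue outside the unit circle, then the points whose forward orbits stay nearby lie in a Lipschitz graph of positive codimension. This applies to the time-one maps of the flows. It also applies to (2), since $|1+\eta\lambda|>1$ whenever $\operatorname{Re}\lambda>0$.

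The convergent initial points lie in countably many iterated preimages of that null set, and these preimages are null. For the flows, this is because the maps are diffeomorphisms. For (2) with $\eta<1$, the map is analytic and its Jacobian tends to $(1-\eta)I$ as the policy becomes deterministic. So it is a local diffeomorphism almost everywhere.

Sampling noise does not help. Draw $s\sim(1-\gamma)d$, $a\sim\pi_s$ and $s'\sim P(\cdot|s,a)$. Observe the reward $\hat r=r(s,a)\pm1$ with an independent fair sign, and update

$$\theta\leftarrow\theta+k^{-\omega}\big[(\hat r+\gamma v(s')-v(s))\nabla\log\pi(a|s)+\alpha\nabla H(\pi_s)\big],\qquad\tfrac12<\omega\le1.\tag{19}$$

The bracket is bounded, and its mean is $1-\gamma$ times the field (1). The weighted noise series converges almost surely. Hence the drift argument again bounds the logits, and any limit is a zero of the field.

Pemantle [19] proves that, with these step sizes, a $C^2$ mean field and bounded martingale noise $\xi$, convergence to a linearly unstable zero has probability zero. His remaining hypothesis is that the conditional mean of $\langle\xi,\phi\rangle^+$ is bounded below by a positive constant near that zero, uniformly over unit vectors $\phi$. Here the fair sign gives the lower bound $\frac12\mathbb E|\langle\nabla\log\pi(a|s),\phi\rangle|$, which is uniformly positive on the zero-sum subspace. We arrive at the following.

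**Corollary 3.** *Under the hypotheses of Theorem 2(b), each of the following holds on some MDP whose Bellman operator is a $\gamma$-contraction.*

1. *The natural flow, and natural policy gradient with any $\eta\in(0,1)$, fail to converge from almost every initial policy.*
2. *The ordinary flow fails to converge from almost every initial policy. From every initial $\theta$, the policies produced by (19) almost surely fail to converge.*

### 5.2 Temperature and Horizon

For fixed $\beta\ne\alpha$, the number $\chi$ tends to infinity as $\gamma\to1$. So every mismatch, of either sign, causes failure at some horizon, while Theorem 1 covers $\beta=\alpha$ at every horizon. This is the converse stated in the introduction. The case $\beta=0$ confirms the expectation of [9] for discounted problems with a constant temperature, already at $\gamma=0.99$ with two actions.

The threshold involves the temperatures only through their ratio. A smaller bonus therefore does not remove the worst case. It moves the failure to MDPs with smaller reward gaps, since the gap in our examples is $\alpha|r(p)|$.

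## 6 Conclusion

The self-consistency noted in [1] is necessary for convergence at all horizons. At a fixed horizon, natural policy gradient tolerates a relative mismatch of order $\sqrt{1-\gamma}/\log n$ and no more. Beyond that order, tabular policy gradient with an exact critic can imitate any dynamical system, and contraction of the Bellman operator does not prevent this.

Some questions remain open. For the ordinary flow below the threshold, we proved uniqueness and local stability of the equilibrium, but not global convergence. The constants $10^{-3}$ and $13$ are not optimized. Our simulations use many states and take place near the equilibrium, so they do not show a large loss of return.
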